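# Extremal strategy spaces of the crowded Minority Game in a noisy market

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crowd-anticrowd theory of the Minority Game uses a reduced strategy space, which is believed to give the same volatility as the full one. We ask how far the choice of space can move the volatility in the limit of many agents, followed by that of long memory $m$. In a market dominated by outside noise, the reduced space is the most volatile of all sign-symmetric spaces with uncorrelated entries. With two or three strategies per agent, the full space is the least volatile of all sign-symmetric spaces. The two variances then differ by the factor $\pi/3$, and no such space of $O(2^m)$ equally likely strategies closes the gap. The upper bound and the factor $\pi/3$ also hold in the noiseless game with random histories. The lower bound fails there, and it also fails when agents hold many strategies.

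---

Traders who learn from the same record tend to adopt the same rules, and the resulting crowds amplify price fluctuations. Models of this effect must specify the pool from which the rules are drawn. The pool is usually chosen for convenience, so it matters how much of the predicted volatility is due to that choice.

In the Minority Game (MG) of Challet and Zhang [1], $N$ agents react to the last $m$ outcomes. For $N\gg 2^m$ the volatility $\sigma$ is observed to be of order $N/2^{m/2}$ [2,3]. Challet and Zhang found numerically that $\sigma$ hardly changes when the $2^{2^m}$ possible strategies are replaced by a reduced set of $2^{m+1}$ [2]. Hart, Jefferies, Johnson and Hui based their crowd-anticrowd theory on this replacement, and obtained a closed formula for the crowded regime [4]. The full space has been treated separately through its period-two dynamics [3,5]. The pool is known to matter if it is biased toward one action [6], or if the agents have inertia [7]. We know of no earlier work that identifies the unbiased pools of greatest and least volatility.

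Here we find both extremes in a noisy market, under the conditions stated below. They turn out to be the two spaces already in use. Their numerical agreement reflects how narrow the possible range is when agents hold few strategies.

Put $P=2^m$. A strategy is a vector $a\in\{\pm1\}^P$ prescribing an action $a_\mu$ for each history $\mu$. By a *strategy space* we mean a probability distribution $\nu$ on strategies with $\nu(a)=\nu(-a)$. It is *uncorrelated* if $\Sigma=E[aa^T]$ is the identity. The full space is uniform on all strategies. The reduced space is uniform on the rows of a $P\times P$ Hadamard matrix and their negatives. Both are uncorrelated.

Each of an odd number $N$ of agents draws $s\ge2$ strategies independently from $\nu$. At time $t$ each plays the one with the highest score $a\cdot y$, breaking ties at random. Let $D(t)$ be the sum of their actions and $x(t)=\pm1$ the winning side. The vector $y$ starts at zero, and $x(t)$ is added to its entry $y_{\mu(t)}$. This is the usual virtual-point rule. The mean square deviation of the attendance from $N/2$ is $\sigma^2=\langle D^2\rangle/4$, where $\langle\cdot\rangle$ denotes the expected time average.

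We consider two games. In the *noisy game*, $\mu(t)$ consists of the true last $m$ outcomes and $x(t)=-\mathrm{sgn}[D(t)+\kappa\eta_t]$. The independent standard Gaussians $\eta_t$ represent outside orders. In the *random-history game* [8], $x(t)=-\mathrm{sgn}\,D(t)$ and the $\mu(t)$ are independent and uniform. Define

$$C=\lim \frac{4P\sigma^2}{N^2}. \tag{1}$$

The averaging time tends to infinity first, then $\kappa$ (in the noisy game), and then $N$. Statements hold almost surely in the strategies drawn, and for every limit point if the limit is not shown to exist. Any limit $m\to\infty$ is taken last.

Let $e_s$ be the expected maximum of $s$ independent standard Gaussians, and put

$$u_s=\frac{s^2}{2}\left[\frac1{2s-1}-\frac{((s-1)!)^2}{(2s-1)!}\right]. \tag{2}$$

Thus $e_2^2=1/\pi$ and $u_2=1/3$. We prove four statements.

**(A)** *In both games and for every $s$, every uncorrelated space has $C\le u_s$. As $m\to\infty$, $C\to u_s$ for the reduced space and $C\to e_s^2$ for the full space.*

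**(B)** *In the noisy game with $s=2$ or $3$, every strategy space has*

$$C\ge \frac{e_s^2}{1+3P^{-1/4}}, \tag{3}$$

*and every uncorrelated space has $C\ge e_s^2(1-1/P)$.*

**(C)** *In the noisy game with $s=2$ or $3$, a space that is uniform on at most $KP$ strategies, where $K\ge1$, has*

$$C\ge e_s^2+c_1/K-c_2P^{-1/4}, \tag{4}$$

*with absolute constants $c_1,c_2>0$.*

**(D)** *In the random-history game there are spaces with $C\to\frac{13}{14}e_s^2$ as $m\to\infty$. In the noisy game, for every $\delta>0$ and all sufficiently large $s$, there are spaces with $\lim_{m\to\infty}C<\delta e_s^2$.*

We begin with the upper bound in (A). Let $z(y)$ be the mean of the strategy played by an agent with a random hand $a^1,\dots,a^s$, and let

$$\Phi(y)=E\max_{j\le s}\,a^j\cdot y .$$

Then $z$ depends only on the ranking of the strategies, and $z\cdot y=\Phi$. Also $z=\nabla\Phi$ off the *tie hyperplanes* $(a-b)\cdot y=0$, where $a\ne b$ lie in the support of $\nu$. There are finitely many hands, and their frequencies converge as $N\to\infty$. Hence the conditional mean of $D/N$ tends to $z_\mu(y)$ uniformly in $y$, while its conditional variance is at most $1/N$. In the random-history game it follows that $C=\lim\langle|z|^2\rangle$.

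Let $F$ be the distribution function of the score $U=a\cdot y$. Give $a$ a rank $V$ chosen uniformly between $F(U-)$ and $F(U)$. Then $V$ is uniform on $[0,1]$, and an agent may be taken to play the strategy of highest rank. Hence $z=E[a\,sV^{s-1}]$. Since $(a,V)$ and $(-a,1-V)$ have the same law,

$$z=E[a\,\psi(V)],\qquad \psi(v)=\tfrac s2\left[v^{s-1}-(1-v)^{s-1}\right]. \tag{5}$$

For any random variable $h$, the Cauchy–Schwarz inequality gives

$$|E[a\,h]|^2\le\|\Sigma\|_{\rm op}\,E h^2 . \tag{6}$$

Thus $|z|^2\le\int_0^1\psi^2=u_s$ in every uncorrelated space, for all $y$. The constant $\sqrt{u_s}$ is Moriguti's bound on the expected maximum of a standardized symmetric sample [9].

In the reduced space, the $P$ functions $a\mapsto a_\mu$ form an orthonormal basis of the odd functions of $a$. The function $E[\psi(V)\mid a]$ is odd, so Parseval's identity gives

$$u_s-|z|^2=E\,\mathrm{Var}[\psi(V)\mid a]\le s^4q . \tag{7}$$

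Here $q$ is the probability that two independent strategies have equal scores, and we used $|\psi'|\le s^2$. When the $2P$ scores are distinct, the equality in Eq. (7) is the crowd-anticrowd sum in Eq. (4) of Ref. [4]. For $s=2$ it gives $|z|^2=\frac13(1-2^{-2(m+1)})$.

Ties are rare in the random-history game on an uncorrelated space. To see this, take independent $a,b$ from $\nu$ and set

$$\xi=(a-b)/2,\qquad \chi=a\cdot b/P .$$

Then $|\xi|^2=P(1-\chi)/2$ and $E\chi^2=1/P$. In one step the integer $g=\xi\cdot y$ changes by $x\xi_\mu$. For $f(g)=n^{-1}\sum_{l=1}^n\min(|g|,l)$ we can write

$$f(g+x\xi_\mu)-f(g)=x\xi_\mu f_1(g)+\xi_\mu^2f_2(g),$$

where $|f_1|\le1$, $f_2(0)=1$ and $f_2\ge-1/(2n)$. Average over $a$, $b$ and $\mu$. The first term is at least $-(2P)^{-1/2}$, by Eq. (6) applied to $\xi$. The second is at least $\frac12(q-P^{-1/2})-1/(2n)$. Since $f$ is bounded, their sum has time average zero. Letting $n\to\infty$ gives $\langle q\rangle\le3P^{-1/2}$. By Eq. (7), $C\to u_s$ for the reduced space in this game.

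We next show that in the noisy game, for every $\nu$, $m$ and $s$,

$$C=\int_L|\nabla\Phi|^2\,d\gamma,\qquad d\gamma\propto e^{-\Phi(Y)}\,dY, \tag{8}$$

where $L$ is the span of the support of $\nu$. The measure $\gamma$ is normalizable because $\Phi\ge E|\xi\cdot Y|>0$ on $L\setminus\{0\}$. Marsili and Challet derived a stationary law of this type for the MG from an approximate continuum limit [10]. Similar laws govern diffusions that interact through their ranks [11].

Fix the agents' hands. Let $z_N$ be the conditional mean of the sum of the strategies played, and put $\Phi_N(y)=z_N(y)\cdot y$. For large $N$, $\Phi_N$ is positive on $L\setminus\{0\}$. Put $\epsilon=\sqrt{2/\pi}/\kappa$, so that $x(t)$ has conditional mean $-\epsilon z_{N,\mu}+O(\epsilon^3)$. Let $Y$ be the projection of $2\epsilon y$ onto $L$, and let $\partial_\mu$ differentiate along the projection of the $\mu$th unit vector. If $f$ has bounded derivatives of orders one to three, its conditional mean increment is

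$$2\epsilon^2\left[\partial_\mu^2f-z_{N,\mu}\,\partial_\mu f\right]+O(\epsilon^3). \tag{9}$$

Let $\epsilon\to0$ with an averaging time much longer than $\epsilon^{-2}$. By telescoping, the average of the bracket tends to zero if $f$ is bounded. It is at least $-o(1)$ if $f$ is bounded below.

Given the past at time $t-m$, the history $\mu(t)$ is uniform up to $O(\epsilon)$, and $|Y(t)-Y(t-m)|\le2m\epsilon$. In the time average of a bounded function that is Lipschitz in $Y$, we may therefore replace $\mu(t)$ by an independent uniform history.

Apply this to $f=h((a-b)\cdot Y)$ with $a\ne b$. Choose $h$ smooth and constant outside a bounded interval, with $|h'|\le3$ and $h''\ge-1$ everywhere, and $h''\ge1/\delta$ on $[-\delta,\delta]$. Equation (9) gives $P^{-1}|a-b|^2\langle h''\rangle\le6N+o(1)$. The fraction of time spent within $\delta$ of a tie hyperplane is thus $O(\delta)+o(1)$. Off these hyperplanes $z_N$ is locally constant and $D=z_{N,\mu}$. The replacement of $\mu(t)$ is therefore also valid in terms containing $z_N$.

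Taking $f=(R^2+|Y|^2)^{1/2}$ now gives $\langle\Phi_N/f\rangle\le P/R+o(1)$, so the time-averaged laws of $Y$ are tight. Each limit law gives no mass to the tie hyperplanes, and it annihilates $\Delta f-\nabla\Phi_N\cdot\nabla f$ for every smooth compactly supported $f$. For a bounded measurable drift, at most one probability measure satisfies this stationary Fokker–Planck equation [12]. Integration by parts shows that it is the one proportional to $e^{-\Phi_N}$. Hence $\langle D^2\rangle$ tends to the mean of $|\nabla\Phi_N|^2/P$ under this measure. Rescaling $Y$ by $N$ and using $z_N/N\to z$ proves Eq. (8), by dominated convergence.

Equations (6)–(8) prove the upper bound and the reduced-space limit in (A) for the noisy game. They also show that Eq. (4) of Ref. [4] is exact in this limit, for every $m$ and $s$.

To treat the full space we need a Gaussian approximation. Suppose that $a$ consists of independent symmetric blocks of at most two entries, and put $\tau^2=y\cdot\Sigma y$. Call a sequence of score vectors *flat* if $|y|/\tau$ is bounded and $\max_\mu|y_\mu|/\tau\to0$. For a function $k$ with two bounded derivatives, Taylor expansion in the contribution of a block $B$ gives

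$$E[a_B\,k(U/\tau)]=\frac{(\Sigma y)_B}{\tau}\,Ek'(U/\tau)+O(|y_B|^2/\tau^2). \tag{10}$$

For flat $y$ the squared errors sum to $o(1)$, and $U/\tau$ converges in law to a standard Gaussian $\zeta$. Hence $V-\mathcal N(U/\tau)\to0$ uniformly, where $\mathcal N$ is the distribution function of $\zeta$. Take $k=\psi\circ\mathcal N$, for which $Ek'(\zeta)=E\zeta k(\zeta)=e_s$. Equations (5), (6) and (10) give

$$|z-e_s\Sigma y/\tau|\to0 . \tag{11}$$

For the full space in the noisy game, the coordinates of $Y\sim\gamma$ have a common even log-concave law. If its variance is $v$, its density is $O(v^{-1/2})$ and its fourth moment is $O(v^2)$ [13]. The largest coordinate is therefore $O(P^{1/4}\sqrt v)$ in probability. By Markov's inequality, with probability $1-O(\delta)$ at least half of the coordinates exceed $\delta\sqrt v$ in size. Thus $Y$ is flat in probability. Since $|z|^2\le u_s$, Eqs. (8) and (11) give $C\to e_s^2$.

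For the random-history game we extend the period-two argument of Refs. [3,5] to a family containing the full space. Pair the histories that differ only in their oldest outcome. Let the two entries of $a$ in each pair have correlation $\rho\in[0,1)$, with different pairs independent. For a pair with scores $(y_1,y_2)$, Eq. (5) gives

$$z_1=\tfrac{1+\rho}2\,h(y_1+y_2)+\tfrac{1-\rho}2\,h(y_1-y_2), \tag{12}$$

and symmetrically for $z_2$. Here $h(u)$ is the mean of $\psi(V)$ given that this pair contributes $u$ to the score. It is odd, and positive for $u>0$, because $\psi$ is strictly increasing. Hence $z_1$ has the sign of $y_1$ whenever $y_1\ne0$ and $|y_1|\ge|y_2|$. If $y_1=0$, then $z_1=\rho h(y_2)$.

Call a step an *error* if $z_\mu\ne0$ and $x\ne-\mathrm{sgn}\,z_\mu$. Since $z$ takes finitely many values, the conditional probability of an error tends to zero uniformly as $N\to\infty$. The quantity $\max(|y_1|,|y_2|,1)$ increases only through errors. When it exceeds one, it decreases within two steps with probability at least $P^{-2}-o(1)$. It therefore exceeds one for a vanishing fraction of the time. For $\rho>0$ the states $\pm(1,1)$ are likewise negligible. They are entered only through an error or from a larger state, and they are left whenever the pair is drawn.

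The parities of the $y_\mu$ perform a simple random walk on a hypercube, so their time-averaged law is uniform. As $m\to\infty$, each of the four parity patterns therefore occurs in a quarter of the pairs. They contribute $0,1,1,2-2\rho$ to $\tau^2$, and $0,\,1+\rho^2,\,1+\rho^2,\,2(1-\rho)^2$ to $|\Sigma y|^2$. The scores are flat, and Eq. (11) gives

$$C\to e_s^2\,\frac{2(1-\rho+\rho^2)}{2-\rho}. \tag{13}$$

The case $\rho=0$ completes the proof of (A). The case $\rho=1/4$ proves the first half of (D).

The ratio $u_s/e_s^2$ equals $\pi/3\approx1.047$ for $s=2$ and $3$, and is about $1.025$ for $s=4$. These are the values of $s$ simulated in Ref. [4]. The ratio is about $1.11$ at $s=10$ and $4.0$ at $s=100$, and it grows as $s/(8\ln s)$. The two spaces thus agree closely only for small $s$.

We now prove the lower bound (B). The function $\psi$ for $s=3$ is $3/2$ times that for $s=2$, so $C$ and $e_s^2$ both change by the factor $9/4$. It suffices to take $s=2$, both here and in (C). Then

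$$\Phi(Y)=\sum_iw_i|\xi_i\cdot Y|,$$

where $i=(a,b)$ runs over ordered pairs of distinct strategies in the support, $w_i=\nu(a)\nu(b)$ and $\xi_i=(a-b)/2$. Put $r=\dim L\le P$. The volume of $\{\Phi\le t\}$ is proportional to $t^r$, so $\Phi$ has a Gamma distribution under $\gamma$:

$$E\Phi=\mathrm{Var}\,\Phi=r. \tag{14}$$

We use the classical representation of the two-sided exponential as a Gaussian scale mixture [14]. Such mixtures are an established tool for geometric and information inequalities [15]. Let $T_i=w_i^2/\zeta_i^2$ with independent standard Gaussians $\zeta_i$, and call their law the *prior*. It satisfies $E e^{-T_iu^2/2}=e^{-w_i|u|}$. Put

$$Q=\sum_iT_i\,\xi_i\xi_i^T,$$

which is positive definite on $L$. Then $\gamma$ is a mixture of centred Gaussians of covariance $Q^{-1}$, in which the prior is reweighted by $(\det Q)^{-1/2}$. Expectations over $Q$ will refer to this reweighted law, with $a,b$ independent of $Q$. Write $[u,v]=u\cdot Q^{-1}v$ and $\|u\|^2=[u,u]$. Equation (14) gives

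$$E\|\xi\|=\sqrt{\pi/2}\;r. \tag{15}$$

Substitute $\nabla\Phi=\sum_iw_i\xi_i\,\mathrm{sgn}(\xi_i\cdot Y)$ for one factor in Eq. (8) and integrate by parts. The result is $C=2\sum_iw_i|\xi_i|^2f_i(0)$, where $f_i$ is the density of $\xi_i\cdot Y$. Evaluating $f_i(0)$ in the mixture gives

$$C=\sqrt{2/\pi}\;E\frac{|\xi|^2}{\|\xi\|}, \tag{16}$$

with $0/0=0$. The Cauchy–Schwarz inequality, applied to Eqs. (15) and (16), eliminates $Q$:

$$C\ge\frac{2}{\pi r}\,(E|\xi|)^2 . \tag{17}$$

Now $\sqrt{1-\chi}\ge1-\chi/2-\chi^2/2$ on $[-1,1]$, and $E\chi=0$. In an uncorrelated space it follows that $E|\xi|\ge\sqrt{P/2}\,[1-1/(2P)]$. Hence $C\ge(1-1/P)/\pi$, as claimed.

In a correlated space $|\xi|$ need not concentrate, and Eq. (17) can be too weak. We recover the sharp constant by comparing each pair $(a,b)$ with $(a,-b)$. Put $\omega=(a+b)/2$, which has the same law as $\xi$ and satisfies $|\xi|^2+|\omega|^2=P$. Define

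$$\ell=\sqrt{\pi/2}\,P,\qquad W=\max(\|\xi\|,\|\omega\|)/\ell,\qquad d=\big|\,\|\xi\|-\|\omega\|\,\big| .$$

Equations (15) and (16) imply

$$\pi C\ge E[1/W],\qquad EW=\frac rP+\frac{Ed}{2\ell}. \tag{18}$$

We bound $Ed$ using the variance in Eq. (14). For jointly Gaussian standard variables with correlation $c$, the covariance of their absolute values is

$$\tfrac2\pi\left(\sqrt{1-c^2}+c\arcsin c-1\right)\ge c^2/\pi .$$

Let primes denote an independent copy of $(a,b)$. Since $\mathrm{Var}\,\Phi\ge E\,\mathrm{Var}(\Phi\mid Q)$,

$$\pi r\ge E\frac{[\xi,\xi']^2}{\|\xi\|\,\|\xi'\|}\ge E\frac{[a-b,a'-b']^2}{4(\|a\|+\|b\|)(\|a'\|+\|b'\|)}\ge E\frac{[a,a']^2}{4(\|a\|+\lambda)(\|a'\|+\lambda)},$$

where $\lambda=E(\|b\|\mid Q)$. In the last step we averaged over the signs of $b,b'$ and then applied Jensen's inequality to their norms. Put $R=\max(\|a\|,\|b\|)$ and $X=|[a,b]|/(R+\lambda)$. We have shown that $EX^2\le4\pi r$. Also $E\lambda\le E\|a-b\|=\sqrt{2\pi}\,r$, because $b$ has mean zero.

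The triangle inequality gives $d\le R\le\|\xi\|+\|\omega\|$. Since $\|\omega\|^2-\|\xi\|^2=[a,b]$, we also have $d\le X(1+\lambda/R)$. Use the first bound on $d$ when $R\le\sqrt{X\lambda}$ and the second otherwise. This gives $d\le X+\sqrt{X\lambda}$, and so

$$Ed\le\sqrt{2\pi}\left(\sqrt{2r}+2^{1/4}r^{3/4}\right)\le6\,\ell P^{-1/4}. \tag{19}$$

Thus $EW\le r/P+3P^{-1/4}$. Jensen's inequality in Eq. (18) now proves Eq. (3), and with it (B).

Near equality in this argument forces $\|\xi\|$ to be almost constant. We prove (C) by showing that this cannot happen in a small space. Let $\nu$ be uniform on $M\le KP$ strategies, so that $w_i=M^{-2}$. If $M<P$ then $r\le P/2$, and $\pi C\ge2-EW\ge\frac32-3P^{-1/4}$. We may therefore assume $M\ge P$. Below, $c$ denotes positive absolute constants.

Call $(a,b)$ *regular* if both $\|\xi\|$ and $\|\omega\|$ lie in $[0.95\ell,1.05\ell]$. Let $\delta$ be the probability that a random pair is irregular. An irregular pair has $|W-1|>1/40$ or $d>\ell/40$. Equations (18) and (19) give $E[(W-1)^2/W]\le\pi C-1+3P^{-1/4}$, so Markov's inequality yields

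$$\pi C-1\ge c\,\delta-O(P^{-1/4}). \tag{20}$$

It remains to show that $\delta\ge cP/M$. For this we may assume $\delta\le1/2$.

Call $a$ *short* if $\|a\|\le1.1\ell$, and let $p$ be the probability of this event. In a regular pair,

$$\tfrac12(\|a\|^2+\|b\|^2)=\|\xi\|^2+\|\omega\|^2\in[1.805\,\ell^2,\;2.205\,\ell^2].$$

Every regular pair therefore contains a strategy of squared norm at most $2.205\,\ell^2$. Such a strategy forms an irregular pair with every short one. Conditionally on $Q$ this gives $\delta_Q\ge p_Q(1-\delta_Q)/2$, and hence $p\le3\delta$.

We next bound $p$ from below. The definition of $Q$ gives $\|\xi_i\|^2\le1/T_i$. Raising $T_i$ by $t$ increases no norm, and it multiplies $\det Q$ by $1+t\|\xi_i\|^2$. Put $t_0=400/\ell^2$. If $i=(a,b)$ is regular, then $T_i<t_0$. Replace $T_i$ by any value in $[t_0,2t_0]$. Afterwards $\|\xi_i\|\le0.05\ell$ and $\|\omega\|\le1.05\ell$, so $a=\xi_i+\omega$ is short. The weight $(\det Q)^{-1/2}$ falls by a factor of at most $30$. The prior probability of $[t_0,2t_0]$ is at least $cP/M^2$. Integrating over the old and new values of $T_i$ gives

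$$\Pr(T_i\ge t_0,\ a\text{ short})\ge cPM^{-2}\Pr(i\text{ regular}).$$

Let $n_a$ count the $b$ for which $T_{(a,b)}\ge t_0$. Summing over $i$,

$$\sum_aE[n_a;\ a\text{ short}]\ge cP. \tag{21}$$

The weight is decreasing in $T_i$. Given all the other variables, the probability that $T_i\ge t_0$ is therefore at most its prior probability, which is at most $P/M^2$. Hence $En_a^2\le P/M+(P/M)^2\le2P/M$. By the Cauchy–Schwarz inequality, the left side of Eq. (21) is at most $\sqrt{2P\cdot Mp}$. Thus $p\ge cP/M$, and Eq. (20) proves (C).

Finally we construct the spaces in the second half of (D). Fix $\theta=2^{-j}$ with $j\ge5$, and let $s>1/\theta$. Class 1 consists of the strategies that use only the latest $m-j$ outcomes. Class 2 consists of those that reverse their action when the oldest outcome is flipped. Draw uniformly from class 2 with probability $1/(\theta s)$, and uniformly from class 1 otherwise. The classes span orthogonal subspaces of dimensions $\theta_1P$ and $\theta_2P$, where $\theta_1=\theta$ and $\theta_2=1/2$.

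A strategy of class $k$ is a sum $\sum_l\pm v_{kl}$ with independent signs, where the $v_{kl}$ are orthogonal and $|v_{kl}|^2=1/\theta_k$. Let $\tau_k$ be the length of the vector $(v_{kl}\cdot Y)_l$. Under $\gamma$ both vectors are flat in probability, by the argument used for the full space. For flat directions, the central limit theorem gives $\Phi=(1+o(1))\,\phi(\tau_1,\tau_2)$ uniformly in the lengths. Here $\phi$ is the expected maximum of $s$ independent scores, each centred Gaussian with the standard deviation $\tau_k$ of its randomly drawn class.

Given the two directions, the lengths have density proportional to $\tau_1^{\theta_1P-1}\tau_2^{\theta_2P-1}e^{-\Phi}$. By Laplace's method, $(\tau_1,\tau_2)/P$ converges in probability to the maximizer $(t_1,t_2)$ of the strictly concave function

$$\theta_1\ln t_1+\theta_2\ln t_2-\phi(t_1,t_2). \tag{22}$$

At this point $t_k\partial_k\phi=\theta_k$. Applying Eq. (10) to the signs within each class shows that the component of $z$ in the $k$th subspace has limiting length $\partial_k\phi/\sqrt{\theta_k}$. Since $|z|$ is bounded by Eq. (6),

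$$\lim_{m\to\infty}C=\theta_1/t_1^2+\theta_2/t_2^2 .$$

Now let $s\to\infty$ and write $t_1=t/e_s$. The convex function $\phi$ converges locally uniformly to $\phi_\infty=E\max(t,t_2G)$. Here $G$ is the maximum of a Poisson number, with mean $1/\theta$, of standard Gaussians, and $G=-\infty$ if there are none. The maximizer of Eq. (22) converges to that of its strictly concave limit, where

$$t\Pr(t_2G<t)=\theta,\qquad \phi_\infty=\theta+\tfrac12 .$$

In particular $t\le1$. If $t<t_2$, then $\theta\le\Pr(G<1)\le e^{-1/(7\theta)}$, which is false for $\theta\le1/32$. Hence $t\ge t_2$, and $\frac12\le t(1+EG^+)$. The usual exponential-moment bound gives $EG^+\le\sqrt{2\ln(1+1/\theta)}$. Therefore

$$\lim_{s\to\infty}\lim_{m\to\infty}\frac{C}{e_s^2}=\frac{\theta}{t^2}\le4\theta\left[1+\sqrt{2\ln(1+1/\theta)}\right]^2 . \tag{23}$$

The right side tends to zero with $\theta$, which completes the proof of (D).

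In summary, consider the crowded two-strategy MG in a market dominated by outside noise. At long memory, every uncorrelated strategy space gives $2^{m+2}\sigma^2/N^2$ between $1/\pi$ and $1/3$. The reduced space of the crowd-anticrowd theory attains the upper value. The full space attains the lower one, which no sign-symmetric space improves upon. We have not found the least volatile space for $s\ge4$ or for the random-history game. Nor do the results cover the noiseless game with true histories, whose crowded volatility differs numerically from that with random histories [16].

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet and Y.-C. Zhang, Physica A **256**, 514 (1998).

[3] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999); R. Manuca, Y. Li, R. Riolo and R. Savit, adap-org/9811005.

[4] M. Hart, P. Jefferies, N. F. Johnson and P. M. Hui, *Crowd-anticrowd theory of the Minority Game*, cond-mat/0005152.

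[5] G. Acosta, I. Caridi, S. Guala and J. Marenco, arXiv:1101.5828.

[6] K. F. Yip, P. M. Hui, T. S. Lo and N. F. Johnson, Physica A **321**, 318 (2003).

[7] H. F. Chau, V. H. Chan and F. K. Chow, arXiv:0711.3068.

[8] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[9] S. Moriguti, Ann. Math. Statist. **22**, 523 (1951).

[10] M. Marsili and D. Challet, cond-mat/0102257.

[11] S. Pal and J. Pitman, Ann. Appl. Probab. **18**, 2179 (2008).

[12] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (AMS, 2015), Chap. 4.

[13] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007), Sec. 5.

[14] D. F. Andrews and C. L. Mallows, J. R. Stat. Soc. B **36**, 99 (1974).

[15] A. Eskenazis, P. Nayar and T. Tkocz, arXiv:1611.04921; A. Eskenazis and L. Gavalakis, arXiv:2308.15997.

[16] K. H. Ho, W. C. Man, F. K. Chow and H. F. Chau, cond-mat/0411554.
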